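# Near-Exact Convex Relaxation for Optimal Distributed Control with Bounded Treewidth and a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the global solution of the infinite-horizon optimal distributed control (ODC) problem for linear discrete-time systems with a quadratic cost. The benchmark is the best static controller with a given sparsity pattern, bounded entries and a prescribed stability margin $\delta$. Suppose that the graph formed by the plant, the cost and the controller has $\nu$ vertices and treewidth $w$. It is shown that this problem has a linear programming (LP) relaxation of size $\nu\,2^{O(\gamma^2w^2\delta^{-1}L^2)}$, which yields a stabilizing structured controller whose cost is within a factor $1+\varepsilon$ of the LP value. Here, $\gamma$ measures transient growth, and $L$ is logarithmic in $1/\varepsilon$, $1/\delta$, $\gamma$, $w$, the maximum degree and the scaling of the data. For fixed values of these parameters, the size is linear in $\nu$. Neither quadratic invariance nor an initial stabilizing controller is needed. A similar result holds for dynamic controllers with exponentially fading memory. Under the exponential time hypothesis, no algorithm improves the exponent $w^2\delta^{-1}L^2$ by more than a constant factor, as shown by instances with fixed $\gamma$ and growing degree. Without a fixed margin, the problem is strongly NP-hard at treewidth 4.

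## I. INTRODUCTION

A distributed controller consists of local controllers that have access to different measurements. This restriction makes optimal design difficult [2]. Stabilization by a bounded static gain is NP-hard [3], and even unconstrained static output feedback has recently been proved NP-hard [4], [5].

Exact convex formulations are known under algebraic conditions such as quadratic invariance [6] or positivity [7]. Outside such classes, one may use local search [8], constrain the closed-loop responses [9], or solve a convex restriction [10]. These methods do not in general come arbitrarily close to the best controller with the given structure. Spatial decay results [11], [12] show that the centralized cost is approached as the communication radius grows, but they do not optimize over a fixed structure.

Fazelnia, Madani, Kalbat and Lavaei [1] proved that the ODC problem has a semidefinite relaxation with a solution of rank at most 3. They rounded low-rank solutions heuristically and observed optimality degrees above 99%. They also suggested that treewidth might reveal how much approximation makes the problem tractable, pointing to the LP approximations of Bienstock and Muñoz [13].

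There are three obstacles to this suggestion. First, the graph used in [1] has treewidth at most 2 for every instance, so it cannot separate easy instances from hard ones. Second, the Lyapunov matrix of a sparse network is dense, so [13] does not apply to the Lyapunov formulation. Third, stability has to hold exactly, whereas [13] provides approximate feasibility.

In this paper, the question is answered in terms of the treewidth $w$ of the network itself, for bounded gains with a stability margin $\delta$. Theorem 1 gives a convex relaxation together with a recovery method whose optimality degree is guaranteed. For bounded transient growth, its size is
$$\nu\cdot 2^{O(w^2\delta^{-1}L^2)},$$
where $\nu$ is the number of signals and $L$ is the logarithmic quantity in (4). Theorem 3 shows that this exponent is optimal under the exponential time hypothesis, on a family with $L=O(\log(1/\varepsilon))$. The exponent has a simple meaning: the two sides of a cut interact through a $w\times w$ transfer matrix, each entry of which is described by $\delta^{-1}L$ numbers of $L$ bits. Theorem 2 treats dynamic controllers with fading memory; dynamic controllers were left open in [1].

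The closest algorithmic work is that of Mahalanabis and Štefankovič [14], who round precision matrices along a tree decomposition to select sensors in a static Gaussian field. The idea of passing rounded Schur complements is taken from that work. Here it is combined with frequency sampling, a finite stability certificate, and a backward error bound that makes the precision independent of $\nu$. The use of log-determinants for a quadratic cost is familiar from minimum entropy control [15]. Counting the bits of a transfer function goes back to Zames [16], and the passage from a dynamic program on a tree to an LP is standard [13]. To the best of our knowledge, no global approximation scheme for the infinite-horizon ODC problem on networks of bounded treewidth was previously known.

Section II formulates the problem and develops the graph tools. Static controllers are studied in Section III and dynamic controllers in Section IV. Lower bounds are proved in Section V, and conclusions are drawn in Section VI.

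### A. Notations

The symbols $(\cdot)^T$, $(\cdot)^*$, $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_{\min}$ denote the transpose, conjugate transpose, spectral norm, Frobenius norm and smallest singular value. The unit circle is $\mathbb T$, and $\log$ has base 2. All constants hidden by $O(\cdot)$ are absolute. The data and parameters are rational, and running times refer to the Turing model.

## II. PRELIMINARIES

The relaxation is derived in the following steps:

- The closed-loop equations are rewritten so that their Gram matrix has the block pattern of a tree.
- Stability and cost are expressed through positive definiteness and determinants at finitely many complex frequencies.
- These quantities are certified by rounded Cholesky pivots that obey local constraints.
- The local constraints are convexified exactly.

### A. Problem Formulation

Consider the system
$$x[\tau+1]=Ax[\tau]+Bu[\tau]+Ed[\tau],\qquad y[\tau]=Cx[\tau]+Fv[\tau],\tag{1}$$
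where $d$ and $v$ are independent zero-mean white noises with identity covariance. Let $\mathcal K$ be the space of gains with prescribed zero entries, and write $A_K=A+BKC$. The ODC problem is to find a stabilizing controller $u=Ky$ with $K\in\mathcal K$ that minimizes
$$J(K)=\lim_{\tau\to\infty}\mathbb E\{x[\tau]^TQx[\tau]+u[\tau]^TRu[\tau]\}+\alpha\|K\|_F^2,\tag{2}$$
where $Q,R\succeq0$ and $\alpha\ge0$. Its optimal value is denoted by $J^{\rm opt}$.

**Definition 1.** The *signal graph* $\mathcal G$ has one vertex for each scalar component of $x,u,y,d,v$. Two distinct vertices are adjacent if they are coupled by a nonzero entry of $A,B,C,E,F,Q$ or $R$, or by a free entry of $K$. The number of vertices is $\nu$. The integers $\Delta\ge1$ and $w\ge1$ bound the maximum degree and the treewidth.

Let $\beta\ge1$ bound the absolute values of the entries of $A,B,C,E,F,Q,R$. Let $\mathcal K_\beta$ consist of the gains in $\mathcal K$ with entries in $[-\beta,\beta]$. We assume that
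$$\operatorname{trace}\{QEE^T\}\ge\nu/\chi$$
for some $\chi\ge1$. Since the state covariance dominates $EE^T$, every stabilizing controller satisfies $J(K)\ge\nu/\chi$.

**Definition 2.** Given $\gamma\ge1$, $\delta\in(0,\frac12]$ and $\Gamma\in\{\mathbb T,\{1\}\}$, define $\varphi(z)=(\delta+\operatorname{dist}(z,\Gamma))/\gamma$. A gain has *margin $\varphi$* if
$$\sigma_{\min}(zI-A_K)\ge\varphi(z)\qquad\text{for all }|z|\ge1.\tag{3}$$
The margin is called *exponential* if $\Gamma=\mathbb T$ and *sectorial* if $\Gamma=\{1\}$. Margins equal to a multiple of $\varphi$ are defined in the same way. The infimum of $J$ over the gains in $\mathcal K_\beta$ with margin $\varphi$ is denoted by $J_\varphi$.

Any such margin implies stability. Conversely, the Neumann series shows that $\|A_K^\tau\|\le\gamma(1-\delta)^\tau$ for all $\tau\ge0$ implies the exponential margin. A symmetric $A_K$ with spectrum in $[0,1-\delta]$ has the sectorial margin with $\gamma=3$. Define
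$$L=\log\frac{\beta\gamma\Delta w\chi}{\delta\varepsilon},\qquad \Lambda=\begin{cases}1/\delta,&\Gamma=\mathbb T,\\ \log(2/\delta),&\Gamma=\{1\},\end{cases}\tag{4}$$
where $\varepsilon\in(0,1]$ is the desired accuracy. Notice that $\nu$ does not appear in (4).

### B. Graph Theory Preliminaries

A tree decomposition of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth is the least possible width. A decomposition of width $O(w)$ can be found in time $2^{O(w)}\operatorname{poly}(\nu)$ [17].

**Lemma 1** (Markov and Shi [18, Theorem 3.1]). *From a graph and a tree decomposition of width $w'$, one can compute in polynomial time a graph $\mathcal G'$ of maximum degree at most 3 and treewidth at most $w'+1$, obtained by replacing each vertex $i$ with a tree $\mathcal T_i$ and each edge $ij$ with one edge between $\mathcal T_i$ and $\mathcal T_j$.*

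By contracting edges of $\mathcal T_i$ that have an endpoint of degree at most 2, we may assume that each $\mathcal T_i$ has at most $\Delta$ vertices.

**Definition 3.** A *tree partition* of a graph is a partition of its vertices into nonempty parts $\mathcal V_t$, indexed by the nodes of a rooted tree, such that every edge lies inside a part or joins a part to its parent.

The next lemma is a weak form of results in [19], [20]. A proof is included because an algorithm is needed.

**Lemma 2.** *Given a graph of maximum degree at most $D$ and a tree decomposition with bags of size at most $k_0$, one can find in polynomial time a tree partition with parts of size at most $6D^2k_0$ in which each node has at most $4D+1$ children.*

*Proof.* Let $s=4D^2k_0$. We recursively partition a vertex set $U$ so that a given nonempty set $S\subseteq U$ with $|S|\le s$ lies in the root part.

Root the tree decomposition and restrict it to $U$. Repeatedly choose a lowest bag whose subtree contains more than $s/(2D)$ remaining vertices of $S$, add that bag to a set $X$, and discard the vertices of its subtree. There are fewer than $2D$ rounds. Hence $|X|\le2Dk_0$, and each component of $U\setminus X$ contains at most $s/(2D)$ vertices of $S$.

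Take $S\cup X$ as the root part. Each component of $U\setminus(S\cup X)$ has at most $D(s/(2D)+|X|)\le s$ vertices adjacent to the root part, and there are at most $2Ds$ such vertices in total. Merge components into groups for as long as each group has at most $s$ such vertices. At most one final group has $s/2$ or fewer, so there are at most $4D+1$ groups. Recurse on each group, taking as $S$ its vertices adjacent to the root part, or an arbitrary vertex if there are none. $\square$

### C. Connection Between Positive Definiteness and Sparsity

Let $H$ be a Hermitian matrix whose blocks have size at most $k$ and are indexed by the nodes of a rooted tree. Assume that $H_{tt'}=0$ unless $t$ and $t'$ are equal or adjacent. A family of matrices $P_t\succ0$ is an *$\eta$-certificate* for $H$ if, for every node $t$,
$$\Big\|P_t-H_{tt}+\sum_{t'\text{ child of }t}H_{tt'}P_{t'}^{-1}H_{t't}\Big\|\le\eta.\tag{5}$$

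**Lemma 3.** *The following statements hold:*

*i) If $\{P_t\}$ is an $\eta$-certificate, there is a Hermitian matrix $\mathcal E$ with $\|\mathcal E\|\le\eta$ such that $H+\mathcal E\succ0$ and $\det(H+\mathcal E)=\prod_t\det P_t$.*

*ii) If $H\succeq2\eta I$, there is an $\eta$-certificate with entries in $\frac\eta k(\mathbb Z+\mathrm i\mathbb Z)$ and $\|P_t\|\le\|H\|+\eta$.*

*Proof.* Let $\mathcal E$ be block diagonal, with the matrix inside the norm in (5) as its block $t$. Block Cholesky elimination of $H+\mathcal E$ from the leaves to the root creates no fill and has exactly the pivots $P_t$. This proves (i).

For (ii), proceed from the leaves and define $P_t$ by rounding the entries of $H_{tt}-\sum_{t'}H_{tt'}P_{t'}^{-1}H_{t't}$, preserving Hermitian symmetry. The rounding error has norm at most $\eta$. The principal submatrix of $H+\mathcal E$ on the subtree of $t$ is therefore positive definite, and $P_t$ is its last pivot. Thus $0\prec P_t\preceq H_{tt}+\eta I$, and the construction can continue. $\square$

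The rounding errors occupy different diagonal blocks, so they do not accumulate with the depth of the tree.

## III. INFINITE-HORIZON STATIC ODC PROBLEM

### A. Sparsification of ODC Problem

Apply Lemma 1 to $\mathcal G$, and choose a root $o(i)$ in each $\mathcal T_i$. For $j\ne i$, let $N_{ij}$ be the coefficient of signal $j$ in the equation for signal $i$ in (1) or in $u=Ky$, with $N_{ij}=0$ if $i$ is a noise component. Let $D_i(z)=z-A_{ii}$ if $i$ is a state, and $D_i(z)=1$ otherwise.

Attach two unknowns to every vertex $p\in\mathcal T_i$: a copy $\xi_p$ of signal $i$ and a partial sum $\varsigma_p$. Let $M(z,K)$ be the square matrix of the linear forms
$$D_i(z)\xi_{o(i)}-\varsigma_{o(i)},\tag{6a}$$
$$\xi_p-\xi_{\operatorname{parent}(p)},\qquad p\in\mathcal T_i\setminus\{o(i)\},\tag{6b}$$
$$\varsigma_p-\sum_{q\text{ child of }p}\varsigma_q-\sum_{j\ne i}\ \sum_{q\in\mathcal T_j,\ q\sim p}N_{ij}\xi_q,\qquad p\in\mathcal T_i,\tag{6c}$$
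where $\sim$ denotes adjacency in $\mathcal G'$. These rows are indexed by $\xi_{o(i)}$, $\xi_p$ and $\varsigma_p$, respectively. The size of $M$ is $n_M\le2\Delta\nu$.

Let $\Pi_x$ be the coordinate projection onto the root copies of the states, and let $\Pi_d$ be the projection onto the root copies of $d$ and $v$. Define a real symmetric matrix $W$ by placing each diagonal entry of $Q$ and $R$ at the corresponding root copy, and each nonzero off-diagonal entry at $(\xi_p,\xi_q)$, where $pq$ is the corresponding edge of $\mathcal G'$. Then $\|W\|\le4\beta$.

**Lemma 4.** *Let $K\in\mathcal K_\beta$.*

*i) $M(z,K)$ is invertible if and only if $zI-A_K$ is. In that case, $\Pi_xM^{-1}\Pi_x$ equals $(zI-A_K)^{-1}$ padded with zeros, and*
$$\|M^{-1}\|\le2^{O(L)}\big(1+\|(zI-A_K)^{-1}\|\big).$$

*ii) If $K$ is stabilizing, then*
$$J(K)=\alpha\|K\|_F^2+\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{\mathrm i\theta},K)\,d\theta,\qquad f(z,K)=\operatorname{trace}\{WM^{-1}\Pi_dM^{-*}\}.$$

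*Proof.* Set the forms (6) equal to a vector $b$. The rows (6b) express each copy as its root copy plus a sum of entries of $b$. The rows (6c) then determine all partial sums, and give $\varsigma_{o(i)}=\sum_jN_{ij}\xi_{o(j)}$ plus a linear function of $b$. In terms of the root copies, the rows (6a) become
$$(zI-A)x-Bu-Ed=\hat b_x,\quad u-Ky=\hat b_u,\quad y-Cx-Fv=\hat b_y,\quad d=\hat b_d,\quad v=\hat b_v.$$
Here $\hat b$ is linear in $b$, and agrees with $b$ when $b$ is supported on the rows (6a).

Substitution leaves one equation for $x$, with coefficient matrix $zI-A_K$. Every other linear map used has absolute row and column sums at most $(2\beta\Delta)^{O(1)}$. This proves (i).

If $b=\Pi_db$, all copies of each signal agree, so the quadratic form of $W$ equals $x^*Qx+u^*Ru$. Moreover, $(x,u)$ is the closed-loop frequency response to $(d,v)$. Parseval's identity proves (ii). $\square$

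### B. Frequency Sampling

Put $a=(\Delta+1)\beta$, $r_0=4a^3+2$ and $\varepsilon_0=\varepsilon/(44\Delta\chi)$. For $K\in\mathcal K_\beta$, the norms of $A,B,C,K$ are at most $a$, and hence $\|A_K\|\le2a^3$.

**Lemma 5.** *One can compute the following objects, with rational real and imaginary parts:*

*i) A set $\mathcal Z$ of $O(\gamma^2\Lambda L)$ points with $1\le|z|\le r_0+1$ such that every $K\in\mathcal K_\beta$ satisfying $\sigma_{\min}(zI-A_K)\ge\varphi(z)/2$ on $\mathcal Z$ has margin $\varphi/3$.*

*ii) A set of $O(\gamma\Lambda L)$ points $z_j$ with $1\le|z_j|\le2$, and positive weights $\omega_j$ summing to one, such that every $K\in\mathcal K_\beta$ with margin $\varphi/3$ satisfies*
$$\Big|J(K)-\alpha\|K\|_F^2-\sum_j\omega_jf(z_j,K)\Big|\le\varepsilon_0n_M.$$

*Proof.* (i) For $|z|\ge r_0$, we have $\sigma_{\min}(zI-A_K)\ge|z|/2+1\ge\varphi(z)/2$. Divide the annulus $1\le|z|\le r_0$ into the $O(L)$ shells
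$$2^l\delta\le\delta+\operatorname{dist}(z,\Gamma)<2^{l+1}\delta,\qquad l=0,1,\dots$$
In shell $l$, choose a net of mesh $2^l\delta/(32\gamma)$. This takes $O(\gamma^2)$ points if $\Gamma=\{1\}$, and $O(\gamma^2(1+2^{-l}/\delta))$ points if $\Gamma=\mathbb T$.

After a small rational perturbation of these points, every $z$ in the annulus is within $\varphi(z')/16$ of some $z'\in\mathcal Z$. Both $\varphi$ and $\sigma_{\min}(zI-A_K)$ are 1-Lipschitz in $z$. Therefore
$$\sigma_{\min}(zI-A_K)\ge\tfrac7{16}\varphi(z')\ge\tfrac7{17}\varphi(z)\ge\tfrac13\varphi(z).$$

(ii) Since the data are real, $f(e^{\mathrm i\theta},K)$ extends to complex $\theta$ as
$$\operatorname{trace}\{WM(e^{\mathrm i\theta},K)^{-1}\Pi_dM(e^{-\mathrm i\theta},K)^{-T}\}.$$
Fix a real $\theta_0$, and put $\varphi_0=\varphi(e^{\mathrm i\theta_0})=\varphi(e^{-\mathrm i\theta_0})$. On the disc $|\theta-\theta_0|\le\varphi_0/12$, we have $|e^{\pm\mathrm i\theta}-e^{\pm\mathrm i\theta_0}|\le\varphi_0/6$. Hence $\sigma_{\min}(e^{\pm\mathrm i\theta}I-A_K)\ge\varphi_0/6$. By Lemma 4, the extension is analytic on this disc and bounded by some $\bar f=n_M2^{O(L)}$.

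Divide $[-\pi,\pi]$ into intervals, each with half-length at most half the radius of the disc at its midpoint. This requires $O(\gamma\Lambda)$ intervals. Indeed, $\varphi_0=\delta/\gamma$ in the exponential case. In the sectorial case, $O(\gamma)$ intervals suffice for $|\theta|\le\delta$ and for each further dyadic range of $|\theta|$.

On each interval, Cauchy's estimate shows that the Taylor polynomial of degree $2q-1$ has error at most $2\bar f4^{-q}$. The $q$-point Gauss rule integrates this polynomial exactly and has positive weights. The composite rule therefore approximates the mean of $f$ within $4\bar f4^{-q}$, which is at most $\varepsilon_0n_M/2$ for some $q=O(L)$.

Finally, $f$ is bounded by $n_M2^{O(L)}$ on $|z|\ge1$, and has a Lipschitz constant of the same order by the resolvent identity. Rounding the nodes and weights to $O(L)$ bits thus costs at most another $\varepsilon_0n_M/2$. $\square$

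### C. LP Relaxation of ODC Problem

By Lemma 4, we can fix an integer $\Theta=2^{O(L)}$ with $\Theta\ge10\gamma a^3/\delta$ such that, for $K\in\mathcal K_\beta$ and $1\le|z|\le r_0+1$,
$$\|M\|,\ \|W\|,\ \varphi(z)\le\Theta,\qquad\text{and}\qquad\|M^{-1}\|\le\Theta\ \text{ if $K$ has margin }\varphi/3.\tag{7}$$
Define
$$\rho=\frac{\varepsilon_0}{18\Theta^4},\qquad s=\frac{\varepsilon_0}{4\Theta^6},\qquad\eta=\frac{s\varepsilon_0}{16\Theta^2},\qquad h=\frac{\varepsilon_0}{6\Theta^4}.$$
All four numbers are at least $2^{-O(L)}$. Let
$$H_x=M^*(\Pi_x+\rho I)^{-1}M,\qquad H_d=M^*(\Pi_d+\rho I)^{-1}M.$$
For each $z\in\mathcal Z$, choose a rational number $g_z\in[\frac12\varphi(z),\frac35\varphi(z)]$. The relaxation is built from the $O(\gamma^2\Lambda L)$ matrices
$$H_x(z,K)-g_z^2\Pi_x-\eta I,\qquad z\in\mathcal Z,\tag{8a}$$
$$H_d(z_j,K)\quad\text{and}\quad H_d(z_j,K)+sW,\qquad\text{for all }j.\tag{8b}$$

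Consider the square of $\mathcal G'$, in which vertices at distance at most 2 are adjacent. Its maximum degree is at most 9. Replacing each bag of a tree decomposition of $\mathcal G'$ by its closed neighborhood gives a decomposition of the square of width $O(w)$. Lemma 2 then provides a tree partition with at most $k=O(w)$ unknowns in each part and at most 37 children at each node.

The unknowns in any one row of $M$ are attached to a clique of the square. They therefore lie in one part, or in a part and its parent. Consequently, all matrices in (8) have the block pattern of Section II-C.

Each free entry of $K$ occurs in exactly one row of $M$. Assign it to the lowest part met by that row. Then $O(w)$ entries are assigned to each node, and condition (5) at a node $t$ involves only entries assigned to $t$ and its children.

A *label* of the node $t$ consists of:

- a value in $h\mathbb Z\cap[-\beta,\beta]$ for each entry of $K$ assigned to $t$;
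- for each matrix in (8), a matrix $P_t\succ0$ with entries in $\frac\eta k(\mathbb Z+\mathrm i\mathbb Z)$ and norm at most $3\Theta^2/\rho$.

Let $\mathcal A_t$ be the set of assignments $\mathbf a$ of labels to $t$ and its children that satisfy (5) at $t$ for all matrices in (8). Denote the pivots for the two matrices in (8b) by $P_t^{j,0}$ and $P_t^{j,1}$. Let $c_t(\mathbf a)$ be a rational number within $\varepsilon_0$ of
$$\alpha\sum_{(i,i')\text{ assigned to }t}K_{ii'}^2+\frac1s\sum_j\omega_j\big(\ln\det P_t^{j,1}-\ln\det P_t^{j,0}\big).$$

**LP Relaxation of Infinite-Horizon ODC:** Minimize
$$\sum_t\sum_{\mathbf a\in\mathcal A_t}c_t(\mathbf a)\mu_t(\mathbf a)-6\varepsilon_0n_M\tag{9a}$$
subject to
$$\mu_t\ge0,\qquad\sum_{\mathbf a\in\mathcal A_t}\mu_t(\mathbf a)=1,\tag{9b}$$
$$\sum_{\mathbf a\in\mathcal A_t:\ \mathbf a(t')=\ell}\mu_t(\mathbf a)=\sum_{\mathbf a\in\mathcal A_{t'}:\ \mathbf a(t')=\ell}\mu_{t'}(\mathbf a),\tag{9c}$$
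for every node $t$, every child $t'$ of $t$ and every label $\ell$ of $t'$, over the variables $\mu_t(\mathbf a)$.

### D. Controller Recovery

Call a labeling of the whole tree *consistent* if its restriction to every node $t$ and its children belongs to $\mathcal A_t$. A consistent labeling gives a feasible point of (9).

Conversely, given a feasible point, sample from $\mu_t$ at the root. Then sample at each child, conditionally on the label it has already received. By (9c), this produces a random consistent labeling with marginals $\mu_t$. Hence the optimal value $V$ of (9) is attained by a consistent labeling. Such a labeling is found by dynamic programming from the leaves to the root. Its gain entries define the recovered controller $\hat K\in\mathcal K_\beta$.

**Theorem 1.** *Under the assumptions of Section II-A, the following statements hold:*

*i) If some gain in $\mathcal K_\beta$ has margin $\varphi$, then (9) is feasible and $V\le J_\varphi$.*

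*ii) If (9) is feasible, then $\hat K$ is stabilizing, has margin $\varphi/3$, and satisfies $J(\hat K)\le(1+\varepsilon)V$.*

*iii) The program (9) has $\nu\,2^{O(\gamma^2w^2\Lambda L^2)}$ variables and constraints. It can be constructed and solved, and $\hat K$ recovered, in time $2^{O(\gamma^2w^2\Lambda L^2)}$ times a polynomial in the input length.*

*Proof. Stability.* Consider a consistent labeling with gain $K$. Lemma 3(i), applied to (8a), gives $H_x\succ g_z^2\Pi_x$ for every $z\in\mathcal Z$. In particular, $M(z,K)$ is invertible. For $b=\Pi_xb$ and $\xi=M^{-1}b$, we obtain
$$\|b\|^2\ge\xi^*H_x\xi\ge g_z^2\|\Pi_x\xi\|^2.$$
By Lemma 4(i), $\sigma_{\min}(zI-A_K)\ge g_z\ge\varphi(z)/2$. By Lemma 5(i), $K$ has margin $\varphi/3$.

*Cost.* For the same labeling, let $H=H_d(z_j,K)$. It follows from (7) that
$$H\succeq\frac1{2\Theta^2}I,\qquad H+sW\succeq\frac1{4\Theta^2}I.\tag{10}$$
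A Hermitian perturbation of norm at most $\eta$ changes the log-determinant of either matrix by at most $8\Theta^2\eta n_M=s\varepsilon_0n_M/2$. By Lemma 3(i), the quantity $\frac1s\sum_t(\ln\det P_t^{j,1}-\ln\det P_t^{j,0})$ is therefore within $\varepsilon_0n_M$ of
$$\frac1s\big(\ln\det(H+sW)-\ln\det H\big)=\frac1s\sum_i\ln(1+s\lambda_i),$$
where $\lambda_i$ are the eigenvalues of $H^{-1/2}WH^{-1/2}$. Since $|\lambda_i|\le2\Theta^3$ and $|\ln(1+x)-x|\le x^2$ for $|x|\le\frac12$, this sum is within $4s\Theta^6n_M=\varepsilon_0n_M$ of
$$\operatorname{trace}\{WH^{-1}\}=f(z_j,K)+\rho\operatorname{trace}\{WM^{-1}M^{-*}\}.$$
The last term has absolute value at most $\rho\Theta^3n_M\le\varepsilon_0n_M$. The quadrature and the rounding of the numbers $c_t$ each contribute at most $\varepsilon_0n_M$. Thus
$$\Big|\sum_tc_t-J(K)\Big|\le5\varepsilon_0n_M.\tag{11}$$
For an optimal labeling, this yields
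$$J(\hat K)\le V+11\varepsilon_0n_M\le V+\frac{\varepsilon\nu}{2\chi}\le V+\frac\varepsilon2J(\hat K).$$
Since $\varepsilon\le1$, statement (ii) follows.

*Relaxation.* Let $K^\circ\in\mathcal K_\beta$ have margin $\varphi$, and obtain $K$ by rounding its entries toward zero to multiples of $h$. Then $\|A_K-A_{K^\circ}\|\le a^3h\le\delta/(10\gamma)$, so $K$ has margin $0.9\varphi$.

Moreover, $\|M(z,K)-M(z,K^\circ)\|\le3h$. By (7) and the resolvent identity, $f$ changes on $\mathbb T$ by at most $6\Theta^4hn_M$. The gain penalty does not increase, and hence
$$J(K)\le J(K^\circ)+\varepsilon_0n_M.\tag{12}$$
For $z\in\mathcal Z$, the identity $H_x^{-1}=M^{-1}(\Pi_x+\rho I)M^{-*}$ gives
$$g_z^2\|\Pi_xH_x^{-1}\Pi_x\|\le\Big(\frac{0.6}{0.9}\Big)^2+\rho\Theta^4\le\frac12.$$
Therefore $H_x-g_z^2\Pi_x\succeq\frac12H_x\succeq\frac1{4\Theta^2}I$. Together with (10), this shows that every matrix in (8) dominates $2\eta I$. Their norms are at most $2\Theta^2/\rho$. Lemma 3(ii) thus extends $K$ to a consistent labeling. By (11) and (12), its objective value (9a) is at most $J(K^\circ)$. This proves (i).

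*Size.* A label contains $O(w)$ gain entries and $O(\gamma^2\Lambda L)$ matrices with $O(w^2)$ entries each. Every entry takes at most $2^{O(L)}$ values. There are at most $n_M$ nodes, and each element of $\mathcal A_t$ consists of at most 38 labels. Condition (5) is a pair of semidefinite inequalities between rational matrices, so it can be checked exactly in polynomial time. This proves (iii). $\square$

The next corollary compares $\hat K$ with the unrestricted optimum.

**Corollary 1.** *Assume that $Q\succeq\lambda_1I$ with $\lambda_1>0$. Suppose that the ODC problem has a global minimizer $K\in\mathcal K_\beta$ whose Lyapunov matrix, defined by*
$$P=A_K^TPA_K+Q+C^TK^TRKC,$$
*satisfies $P\preceq\lambda_2I$. For fixed $w,\Delta,\beta,\chi,\lambda_2/\lambda_1$ and $\varepsilon$, an LP of size $O(\nu)$ yields in polynomial time a stabilizing $\hat K\in\mathcal K$ and a number $V$ such that*
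$$V\le J^{\rm opt}\le J(\hat K)\le(1+\varepsilon)V.$$

*Proof.* We have $\lambda_1I\preceq P\preceq\lambda_2I$ and $A_K^TPA_K\preceq(1-\lambda_1/\lambda_2)P$. Hence $\|A_K^\tau\|\le\gamma(1-\delta)^\tau$ with $\gamma=\lceil\sqrt{\lambda_2/\lambda_1}\,\rceil$ and $\delta=\lambda_1/(2\lambda_2)$. For these parameters, $J_\varphi=J^{\rm opt}$. $\square$

**Remark 1.** In diffusive networks, $\delta$ typically tends to zero as the network grows. The sectorial case covers this situation. For fixed $w$ and $\gamma$, and with $\beta,\Delta,\chi,1/\delta,1/\varepsilon$ polynomial in $\nu$, the size of (9) is $2^{O(\log^3\nu)}$.

**Remark 2.** The infinite-horizon deterministic problem of [1], with initial state $c$, is the case $E=c$ and $F=0$. There $L$ contains a term of order $\log\nu$ through $\Delta$ or $\chi$, so the bound is quasi-polynomial in $\nu$ rather than linear.

**Remark 3.** Theorem 1 is a complexity result, and its constants are too large for direct numerical use. It also requires a sparse model, which Kron reduction and exact sampling can destroy.

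## IV. INFINITE-HORIZON DYNAMIC ODC PROBLEM

Let $\mathcal D_\beta$ be the set of controllers $u[\tau]=\sum_{l\ge0}K_ly[\tau-l]$ such that $K_l\in\mathcal K$ and the entries of $K_l$ are bounded in absolute value by $\beta(1-\delta)^l$. No bound is imposed on the order. Write $K(z)=\sum_lK_lz^{-l}$, replace $A_K$ in (3) by $A+BK(z)C$, and use the penalty $\alpha\sum_l\|K_l\|_F^2$ in (2). A margin again implies exponential stability, because $(zI-A-BK(z)C)^{-1}$ is then analytic on a neighborhood of $\{|z|\ge1\}$ and vanishes at infinity.

**Theorem 2.** *Let $\Gamma=\mathbb T$ and $\kappa=7a^3/\delta^2$. Theorem 1 holds with $\mathcal D_\beta$ in place of $\mathcal K_\beta$ and with the exponent $O(\kappa^2\gamma^2w^2\delta^{-1}L^2)$. The recovered controller has a finite impulse response.*

*Proof.* On $|z|\ge1-\delta/2$, the entries of $K(z)$ are bounded by $2\beta/\delta$ and their derivatives by $6\beta/\delta^2$. Hence Lemma 4 holds on this region for $M(z,K(z))$, and the derivative of $zI-A-BK(z)C$ has norm at most $\kappa$.

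In Lemma 5, take $r_0=4a^3/\delta+2$, and divide all meshes and disc radii by $\kappa$. The discs in the $z$-plane then lie in $|z|\ge1-\delta/2$, and all singular value estimates remain valid. The number of sample points grows by a factor $O(\kappa^2)$.

Choose $l_0=O(L/\delta)$ with $\beta(1-\delta)^{l_0}/\delta\le h/2$. For each free entry, let the label specify its first $l_0$ coefficients, as multiples of $h/(2l_0)$ obeying the bounds that define $\mathcal D_\beta$. This takes $2^{O(w\delta^{-1}L^2)}$ values per node. Truncating a member of $\mathcal D_\beta$ and rounding toward zero changes each entry of $K(z)$ by at most $h$ on $|z|\ge1$, and does not increase the penalty. These are the only properties of the rounding used in the proof of Theorem 1. The bound $J\ge\nu/\chi$ still holds by causality, so that proof applies. $\square$

## V. LOWER BOUNDS FOR ODC PROBLEM

The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$. By the sparsification lemma [21], the same then holds, with another constant, when $n$ is the number of clauses. Auxiliary symbols introduced in this section are independent of those in Section III.

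### A. Rank-One Encoding

A *balanced system* consists of equations $\sum_{v\in e}c_{ev}\sigma_v=0$ in $N$ unknowns $\sigma_v\in\{\pm1\}$, where $c_{ev}\in\{\pm1\}$. Each equation $e$ contains at most four unknowns, and each unknown occurs in at most three equations.

There is a linear-size reduction from 3-SAT to the solvability of balanced systems. Represent truth values by signs, and let an extra unknown $\sigma_0$ represent "false". A clause with literals $\ell_1,\ell_2,\ell_3$ holds exactly when
$$\ell_1+\ell_2+\sigma'+\sigma''=0,\qquad\ell_3+\sigma_0-\sigma'+\sigma'''=0$$
can be solved in three new unknowns. Finally, replace the occurrences of each unknown by copies joined by a chain of equalities. Thus solvability is NP-hard, and requires time $2^{\Omega(N)}$ under ETH.

**Lemma 6.** *Let $p\ge1$, $T\ge2$ and $b\ge4$ be integers with $N\le p^2Tb^2/24$. From a balanced system, one can construct at most $4N$ pairs $\xi_j\in\mathbb Z^p$, $\psi_j\in\mathbb Z^{pTb}$, with $\|\xi_j\|^2\le2$ and $\|\psi_j\|\le16^b/4$, such that*
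$$Z(\sigma)=\sum_j\sigma_j\xi_j\psi_j^T$$
*vanishes at some sign vector if and only if the system is solvable. Every such sign vector contains a solution.*

*Proof.* Divide the unknowns into $p$ groups of size at most $\lceil N/p\rceil$. Let $\pi(v)$ be the group of $v$, and let $\pi(e)$ be one of the groups met by $e$. An equation shares a group with fewer than $12\lceil N/p\rceil\le pTb^2$ other equations. We can therefore greedily give each equation a color
$$(\iota(e),d(e))\in\{1,\dots,pTb\}\times\{0,\dots,b-1\}$$
so that equations of the same color meet disjoint sets of groups.

Write $\mathbf 1_i$ for a coordinate vector. Use one index for each unknown $v$ and one for each incidence $v\in e$, with
$$\xi_v=\mathbf 1_{\pi(v)},\qquad\xi_{ve}=\mathbf 1_{\pi(e)}-\mathbf 1_{\pi(v)},\qquad\psi_{ve}=c_{ev}16^{d(e)}\mathbf 1_{\iota(e)},\qquad\psi_v=\sum_{e\ni v}\psi_{ve}.$$
Then $Z(\sigma)=\sum_e16^{d(e)}g_e\mathbf 1_{\iota(e)}^T$, where
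$$g_e=\sum_{v\in e}c_{ev}\big[(\sigma_v-\sigma_{ve})\mathbf 1_{\pi(v)}+\sigma_{ve}\mathbf 1_{\pi(e)}\big].$$
The integer vector $g_e$ is supported on the groups met by $e$, and its entries have absolute value at most 12. Each entry of $Z(\sigma)$ is thus a base-16 expansion with at most one such digit in each position. Hence $Z(\sigma)=0$ if and only if every $g_e$ vanishes.

The entries of $g_e$ sum to $\sum_{v\in e}c_{ev}\sigma_v$, so $Z(\sigma)=0$ yields a solution. Conversely, extending a solution by $\sigma_{ve}=\sigma_v$ makes every $g_e$ zero. $\square$

### B. Construction of the Network

**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Let $p\ge1$, $T\ge2$ and $b\ge\max\{4,\log(pT)\}$ be integers, and put*
$$w=2p+2,\qquad\delta=1/T,\qquad\varepsilon=2^{-c_1b}.$$
*A balanced system with $N\le p^2Tb^2/24$ unknowns can be transformed, in time polynomial in $p,T,b$, into an ODC problem with $B=C=E=Q=R=I$, $\alpha=0$ and no measurement noise, such that:*

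*i) The treewidth is at most $w$, one may take $\beta=2$, $\chi=4$ and $\gamma=14$, and $L=O(b)$.*

*ii) Every gain in $\mathcal K$ is stabilizing, every gain in $\mathcal K_2$ has the exponential margin $\varphi$, and $J_\varphi=J^{\rm opt}$.*

*iii) If the system is solvable, a solution can be read from the signs of any $K\in\mathcal K$ with $J(K)\le(1+\varepsilon)J^{\rm opt}$.*

*Proof.* Put $\vartheta=2^{-10b}$ and $\lambda=1-\delta$, and note that $24NT\le8^b$. Take the vectors of Lemma 6, and index the entries of $\psi_j$ by pairs $(q,l)$ with $1\le q\le p$ and $1\le l\le Tb$.

The states are the hubs $s_1,\dots,s_p,o_1,\dots,o_p$ and, for every $j$, four states $a_j,m_j,m_j',z_j$ and a delay line $\ell_{j,1},\dots,\ell_{j,Tb}$. The matrix $A_K=A+K$ has the weighted edges
$$a_j\xrightarrow{k_j}m_j\xrightarrow{k_j'}z_j,\qquad a_j\xrightarrow{2}m_j'\xrightarrow{-2}z_j,\qquad\ell_{j,l}\xrightarrow{\lambda}\ell_{j,l+1},$$
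$$s_i\xrightarrow{\vartheta\xi_j(i)}a_j,\qquad m_j\xrightarrow{\vartheta}\ell_{j,1},\qquad\ell_{j,l}\xrightarrow{\vartheta\psi_j(q,l)}o_q.$$
The free entries of $K$ are $k_j$ and $k_j'$.

*Graph and margin.* After the $2p$ hubs are deleted, each component of the signal graph contains at most one cycle. The treewidth is therefore at most $2p+2$. There are four signals per state and $\nu=2^{O(b)}$, which gives (i).

The directed network is acyclic, so every gain is stabilizing. Let $K\in\mathcal K_2$ and $|z|\ge1$. Without the edges carrying a factor $\vartheta$, the matrix $A_K$ is block diagonal. The resolvent of a hub or a delay line has norm at most $1/(|z|-\lambda)$. The resolvent of a four-state block has norm at most $(1+4+8)/|z|$. The omitted edges have Frobenius norm at most $\vartheta\sqrt N16^b\le\delta/4096$. Consequently,
$$\sigma_{\min}(zI-A_K)\ge\frac{|z|-1+\delta}{13}-\frac\delta{4096}\ge\frac{|z|-1+\delta}{14}.$$

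*Cost.* The cost is the total state and input energy of the responses to unit impulses at all states. Let $Y=\sum_{l=1}^{Tb}\lambda^{2l-2}\le T$. Let $D$ be diagonal with entry $\lambda^{l-1}$ at $(q,l)$, and note that $4^{-b}\le\lambda^{l-1}\le1$. Define
$$G(k,k')=2k^2+k^2k'^2+(kk'-4)^2+\vartheta^2Yk^2.$$
Up to constants independent of $K$, the contributions are as follows:

- The impulse at $a_j$ contributes $G(k_j,k_j')+\vartheta^4\|D\psi_j\|^2k_j^2$.
- The impulse at $m_j$ contributes $2k_j'^2$.
- The impulses at $s_1,\dots,s_p$ together contribute $\vartheta^2\sum_j\|\xi_j\|^2G(k_j,k_j')+\vartheta^6\|Z(k)D\|_F^2$. The last term is the energy at the hubs $o_q$.
- All other impulses contribute constants.

It follows that
$$J(K)=\text{const}+\sum_j(U+V_j)(k_j,k_j')+\vartheta^6\|Z(k)D\|_F^2,\tag{13}$$
where
$$U=2(k-k')^2+2(kk'-1)^2,\qquad V_j=\vartheta^2Yk^2+\vartheta^4\|D\psi_j\|^2k^2+\vartheta^2\|\xi_j\|^2G.$$
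Both functions are nonnegative and invariant under $(k,k')\mapsto(-k,-k')$, and $U$ is coercive. Moreover,
$$u_j:=\min(U+V_j)\le V_j(1,1)\le(T+27)\vartheta^2\le15T\vartheta^2.$$

*Localization of the gains.* Suppose that
$$(U+V_j)(k_j,k_j')\le u_j+\vartheta^2\qquad\text{for all }j.\tag{14}$$
Then $|k_j-k_j'|$ and $|k_jk_j'-1|$ are at most $\zeta=3\sqrt T\vartheta$. Hence $|k_j^2-1|\le\zeta(1+|k_j|)$, which gives $\big||k_j|-1\big|\le\zeta$. Therefore $K\in\mathcal K_2$, and
$$\|(Z(k)-Z(\operatorname{sign}k))D\|_F\le2\zeta N16^b\le4^{-b}/4.\tag{15}$$

If each pair $(k_j,k_j')$ minimizes $U+V_j$, then (14) holds, and the last term of (13) is at most $\vartheta^6(3N16^b)^2\le\vartheta^2$. Comparing with this gain shows that every global minimizer of (13) satisfies (14). It thus belongs to $\mathcal K_2$, which completes (ii).

*Decoding.* Suppose that $Z(\sigma)=0$ for a sign vector $\sigma$. By symmetry, there are minimizers of $U+V_j$ with $\operatorname{sign}k_j=\sigma_j$. By (15),
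$$J^{\rm opt}\le\text{const}+\sum_ju_j+\vartheta^616^{-b}/16.$$
Since $J^{\rm opt}\le J(0)=2^{O(b)}$, a sufficiently large absolute integer $c_1$ ensures that $\varepsilon J^{\rm opt}\le\vartheta^616^{-b}/4$.

By (13), every $(1+\varepsilon)$-optimal gain then satisfies (14) and $\|Z(k)D\|_F\le\frac{\sqrt5}44^{-b}$. It follows from (15) that $\|Z(\operatorname{sign}k)D\|_F<4^{-b}$. The matrix $Z(\operatorname{sign}k)$ is integral, and the diagonal entries of $D$ are at least $4^{-b}$. Hence $Z(\operatorname{sign}k)=0$, and Lemma 6 proves (iii). $\square$

**Corollary 2.** *Assume ETH. There is a constant $c_2>0$ such that no algorithm finds a $(1+\varepsilon)$-optimal controller for the instances of Theorem 3 in time*
$$\operatorname{poly}(\nu)\cdot2^{c_2w^2\delta^{-1}\log^2(1/\varepsilon)}.$$
*This remains true for each of the following subfamilies separately:*

*a) $w=4$ and $\delta=1/2$, with $\varepsilon\to0$;*

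*b) $w=4$ and $1/\varepsilon$ polynomial in $1/\delta$, with $\delta\to0$;*

*c) $\delta=1/2$ and $1/\varepsilon$ polynomial in $w$, with $w\to\infty$.*

*Independently of ETH, the ODC problem is strongly NP-hard on signal graphs of treewidth at most 4.*

*Proof.* For (a), fix $p=1$ and $T=2$. For (b), fix $p=1$, and for (c), fix $T=2$; in these two cases take $b=\max\{4,\lceil\log(pT)\rceil\}$. Given $N$, choose the least value of the remaining parameter for which $p^2Tb^2\ge24N$. Then
$$w^2\delta^{-1}\log^2(1/\varepsilon)=O(N),\qquad\nu=\operatorname{poly}(N).$$
Running the algorithm and checking the signs of its output decides the balanced system. For sufficiently small $c_2$, this contradicts ETH. In case (b), all numerators and denominators in the data, as well as $1/\varepsilon$, are polynomial in $N$. This proves strong NP-hardness. $\square$

**Remark 4.** On these instances, $\gamma=14$ and $L=O(\log(1/\varepsilon))$, so Corollary 2 matches the exponent of Theorem 1 up to a constant factor. Under ETH, case (a) rules out a running time polynomial in $\nu$ and $1/\varepsilon$, even for fixed treewidth and margin. The hubs have degree polynomial in $N$. No claim of optimality is made for fixed $\Delta$, for the dependence on $\gamma$, or for the sectorial and dynamic bounds.

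## VI. CONCLUSIONS

This paper relates the treewidth of a network to the effort needed to solve its ODC problem globally. For bounded gains with a prescribed stability margin, an LP relaxation provides a lower bound and a stabilizing structured controller whose cost is within a factor $1+\varepsilon$ of that bound. Its size is linear in the number of signals when the treewidth, degree, margin, scaling and accuracy are fixed. The same holds for dynamic controllers with exponentially fading memory. For static controllers with an exponential margin, the joint dependence on treewidth, margin and accuracy is optimal under ETH when large degrees are allowed. Matching lower bounds for networks of fixed degree, and a practical implementation, are left as future work.
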